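# Minimax Subdata Selection for Clusterwise Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subdata for clusterwise linear regression is usually judged by its Fisher information. We ask how accurately the slope vectors of $G$ clusters can be recovered from the best $k$ of $N$ data points, with no separation assumption. We find the minimax rate for all sufficiently large $k\le N$, up to a power of $\log k$, and hence up to a constant when $k$ is fixed. It is determined by parameter-free scores indexed by the hyperbolic cross $\prod_j(a_j+1)\le 2G$, and is attained by a selection rule that uses only the covariates. For fixed $k$, one needs points that are extreme in $\min(p,1+\lfloor\log_2G\rfloor)$ of the $p$ covariates at once. IBOSS subdata can miss this rate for both normal and lognormal covariates. For multivariate $t$ covariates with fewer than $4G-2$ degrees of freedom, subdata of bounded size attains the minimax rate of the full data.

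## 1 Introduction

Large datasets often combine several populations, each with its own relationship between covariates and response. Clusterwise linear regression (CLR) describes such data by a mixture of linear models. Fitting the mixture is expensive, which makes it attractive to work with a small, well-chosen part of the data.

For a single linear model, Wang, Yang and Stufken (2019) introduced information-based optimal subdata selection (IBOSS), which takes the extreme values of one covariate at a time. Liu, Stufken and Yang (2023) studied this rule for CLR with normal and lognormal covariates. Under conditions on the parameters, they showed that the information lost by not observing the cluster labels vanishes on IBOSS subdata. The inverse information for the slopes then decreases at the best possible rate as the full data grows. Yang et al. (2026) developed algorithms that nearly optimize information criteria, with CLR among the applications.

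Fisher information compares a parameter only with its immediate neighbors. A mixture poses a further problem: one may know the $G$ slopes of every covariate without knowing which of them belong to the same cluster. This leads to the question of this paper. *How accurately can the slope vectors be recovered from subdata of a given size, and which points are needed?*

We answer it for a class of distributions that includes normal, lognormal and $t$ covariates. The lower bound covers all selection methods, including those that use pilot responses. The upper bound is attained by maximum likelihood on explicitly selected subdata. Taking the subdata to be everything also gives the full-data rate, up to logarithms.

The matching problem is known as a cause of exact nonidentifiability (Hennig, 2000; Grün and Leisch, 2008). Minimax rates for two regressions with light-tailed covariates were obtained by Chen, Yi and Caramanis (2014) and Kwon, Ho and Caramanis (2021). Ho, Yang and Jordan (2022) allow more components, with bounded covariates and constants that depend on the true parameter. For location mixtures, moment matching gives the uniform rate $N^{-1/(4G-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). This exponent corresponds to the tips of our hyperbolic cross. Holzmann and Meister (2020) showed that covariate tails affect rates in nonparametric random coefficient models. To our knowledge, neither the minimax rate over subdata for CLR nor the full-data rates for heavy-tailed covariates given here were known.

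Section 2 describes the setting, and Section 3 presents the main results. Section 4 applies them to IBOSS, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Clusterwise Linear Regression and Subdata

Let $(z_i,y_i)$, $i=1,\dots,N$, be independent, with $z_i\in\mathbb R^p$ and

$$
y_i\mid z_i\ \sim\ \sum_g\pi_g\,\mathcal N(\alpha_g+z_i^Tb_g,\ \sigma_g^2).
$$

Write $p_\theta(y\mid z)$ for this density and $|\cdot|$ for the maximum norm. Fix $G\ge1$ and $B\ge4^G$. The parameter space $\Theta$ consists of the models with at most $G$ clusters for which

$$
\pi_g\ge 1/B,\qquad 1/B\le\sigma_g\le B,\qquad |\alpha_g|\le B,\qquad |b_g|\le B .
$$

All parameters are unknown, and clusters may be arbitrarily close or coincide.

The loss $d(\theta,\theta')$ is the Hausdorff distance between the sets of slope vectors. Thus $d(\hat\theta,\theta)\le\varepsilon$ means that every true slope vector is within $\varepsilon$ of an estimated one, and conversely.

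A *procedure of size $k$* sees all covariates, observes the responses on a set $\delta$ of at most $k$ indices, and reports an estimate $\hat\theta$. It may choose the indices one at a time, using randomization and the responses already observed.

Products, real powers and inequalities of vectors are taken coordinatewise, with $0^0=1$. For a multi-index $a$ we write $v^a=\prod_jv_j^{a_j}$. A *block* $Q$ is a product of $p$ intervals $\pm[R_j,2R_j)$, where each $R_j$ is an integer power of 2. Its scale is $R(Q)=(R_1,\dots,R_p)$.

**Condition 2.1.** The $z_i$ are iid with density $f$. There are a constant $K\ge1$ and a coordinatewise nonincreasing function $T:[0,\infty)^p\to[0,1]$, with $T(\mathbf 1)>0$ and $T(t)\to0$ as $|t|\to\infty$, such that for all $t,t'$:

1. $T(t^\lambda t'^{\,1-\lambda})\ge T(t)^\lambda T(t')^{1-\lambda}$ for $0<\lambda<1$;
2. $P(|z_{1j}|\ge Kt_j\text{ for all }j)\le K\,T(t)$;
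3. $f\ge T(t)/(K\operatorname{vol}Q)$ on some block $Q$ with $R(Q)\ge t/K$.

In words, $T$ describes the joint tails and is log-concave on the logarithmic scale. The order $T(t)$ is attained on a region of full dimension. Theorem 3.3 verifies the condition for four standard families.

## 3 Main results

### 3.1 Bounding the information in a data point

Define the hyperbolic cross and its scores by

$$
H=\Big\{a\in\{0,1,2,\dots\}^p:\ \prod_{j=1}^p(a_j+1)\le2G\Big\},\qquad
s_a(u)=\prod_{j=1}^p\min(1,|u_j|)^{2a_j}.
$$

The largest value of $\sum_ja_j$ on $H$ is $2G-1$. The largest number of nonzero entries is

$$
m=\min\{p,\ 1+\lfloor\log_2G\rfloor\}.
$$

Each score bounds the information that a point carries about one pair of mixtures.

**Theorem 3.1.** *There is $c_0\in(0,1)$, depending only on $G$, with the following property. For every nonzero $a\in H$ and $0<\varepsilon\le1$ there are $\theta_+,\theta_-\in\Theta$ with $d(\theta_+,\theta_-)\ge\varepsilon$ such that, for any fixed covariates and any procedure whose subdata always satisfies*

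$$
\sum_{i\in\delta}s_a(\varepsilon z_i)\le c_0, \tag{1}
$$

*the laws of its output under $\theta_+$ and $\theta_-$ are within total variation distance $1/3$.*

The two error probabilities of any test between $\theta_+$ and $\theta_-$ then average at least $1/3$. Hence, if (1) is guaranteed on a set of covariates of probability at least $3/4$,

$$
\max_{\theta\in\{\theta_+,\theta_-\}}P_\theta\Big(d(\hat\theta,\theta)\ge\tfrac12d(\theta_+,\theta_-)\Big)\ge\tfrac14. \tag{2}
$$

### 3.2 Basic Strategy

By Theorem 3.1, accuracy $\varepsilon$ requires a total score of order at least one for every $a\in H$. Roughly $NT(t)$ points exceed the thresholds $t$, and at most $k$ of them can be used. This suggests the definitions

$$
J_a(\varepsilon)=\sup_{t\ge0}\ \min\{k,NT(t)\}\,s_a(\varepsilon t),\qquad
\varepsilon_{N,k}=\inf\Big\{\varepsilon>0:\ \min_{a\in H}J_a(\varepsilon)\ge1\Big\}. \tag{3}
$$

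Two difficulties arise in showing that this accuracy is attainable. First, the points with the largest scores can be concentrated near a few locations, where different mixtures may agree. We therefore spread the selected points over entire blocks. Second, the distances between slopes can have several orders of magnitude, and the index $a$ that distinguishes two mixtures can change with the scale of the covariates. Lemma A.3 shows that a weighted geometric mean of the best thresholds for the different $a$ always works. The following algorithm covers all such means.

**Algorithm 1.** Let $L=\lceil\log_2k\rceil$, $\Omega=\{0,2^{-L},\dots,\tfrac12,1\}^p$ and $r=k/\{2L^p(L+2)^p\}$.

1. Divide each block into $L^p$ congruent cells by cutting each side into $L$ parts. The *depth* of a block is the smallest number of data points in any of its cells.
2. For every $\omega\in\Omega$ and every $n\in\{1,2,4,\dots\}$ with $n\le r$, consider the blocks of depth at least $n$, if there are any. Choose one that maximizes $\min_{j:\omega_j>0}R_j(Q)/\omega_j$, or any one if $\omega=0$. Select $n$ points from each of its cells.
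3. Let $\delta^*$ be the union of the selected points. Let $\hat\theta^*$ maximize their likelihood over $\Theta$.

At most $2rL^p(L+2)^p=k$ points are selected. The selection does not use the responses, $G$, $B$ or $f$. Step 1 is one counting pass over the data, and Step 2 involves at most $N/L^p$ blocks.

### 3.3 Main Theorems

**Theorem 3.2.** *Under Condition 2.1 there are constants $C$ and $k_0$, depending only on $G,p,B,K$ and $T$, such that the following hold whenever $k_0\le k\le N$.*

*(a) Every procedure of size $k$ satisfies*

$$
\sup_{\theta\in\Theta}P_\theta\big(d(\hat\theta,\theta)\ge(\log k)^{-C}\varepsilon_{N,k}\big)\ge1/4 .
$$

*(b) Algorithm 1 satisfies*

$$
\sup_{\theta\in\Theta}P_\theta\big(d(\hat\theta^*,\theta)>(\log k)^{C}\varepsilon_{N,k}\big)\le1/k .
$$

The gap between the bounds does not depend on $N$. When $k$ is fixed and $N\to\infty$, as in Liu, Stufken and Yang (2023), $\varepsilon_{N,k}$ is therefore the exact minimax order. The next theorem evaluates it.

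**Theorem 3.3.** *Let $\Sigma$ be positive definite and $k_0\le k\le N$. Each of the following distributions satisfies Condition 2.1, with a choice of $T$ that gives the stated rates.*

*(a) If $z_i\sim N(\mu,\Sigma)$ and $k$ is fixed, then $\varepsilon_{N,k}\asymp(\log N)^{-1/2}$.*

*(b) If $z_i\sim LN(\mu,\Sigma)$ and $k$ is fixed, then*

$$
\varepsilon_{N,k}\asymp\exp\big(-\sigma_*\sqrt{2\log N}\big),\qquad\sigma_*^2=\min_\lambda\lambda^T\Sigma\lambda,
$$

*where $\lambda$ ranges over probability vectors with at most $m$ nonzero entries.*

*(c) If $z_i$ has a nondegenerate multivariate $t$ distribution with $\nu$ degrees of freedom, then*

$$
\varepsilon_{N,k}=N^{-1/\nu}\min\big\{1,\ k^{1/\nu-1/(4G-2)}\big\}.
$$

*(d) If the covariates are independent $t_\nu$ variables, then $\varepsilon_{N,k}\asymp N^{-1/(m\nu)}$ for fixed $k$. For the full data,*

$$
\varepsilon_{N,N}=N^{-1/\kappa},\qquad\kappa=\max_{a\in H}\sum_j\min(2a_j,\nu).
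$$

When the tails are heavy enough, the full data improves on bounded subdata by no more than a constant factor.

**Theorem 3.4.** *Assume case (c) with $\nu<4G-2$, and put $e_N=N^{-1/\nu}$. Alternatively, assume case (d) with $\nu<2$, and put $e_N=N^{-1/(m\nu)}$. There is $c>0$ such that every estimator based on all $N$ observations satisfies*

$$
\sup_{\theta\in\Theta}P_\theta\big(d(\hat\theta,\theta)\ge c\,e_N\big)\ge1/4 .
$$

*For each fixed $k\ge k_0$, Algorithm 1 has error $O(e_N)$ with probability at least $1-1/k$, uniformly over $\Theta$.*

**Remark:** The threshold $4G-2$ is sharp. For $\nu>4G-2$, Theorem 3.3(c) gives the full data the strictly better exponent $1/(4G-2)$. With one cluster the threshold is 2, which means infinite variance. With five clusters it is 18, so that moderately heavy tails already allow bounded subdata to attain the full-data rate.

## 4 Application to IBOSS Subdata

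IBOSS goes through the covariates in turn and takes the $k/(2p)$ smallest and $k/(2p)$ largest values among the points not yet selected. It makes no effort to find points that are extreme in two directions, as the index $a=(1,1,0,\dots,0)$ requires.

**Theorem 4.1.** *Let $p\ge2$ and $G\ge2$, and fix $k$. There is $c>0$ such that, for all large $N$, every estimator based on the IBOSS subdata satisfies*

$$
\sup_{\theta\in\Theta}P_\theta\big(d(\hat\theta,\theta)\ge c\,e_N\big)\ge1/4
$$

*in each of the following cases.*

*(a) The covariates are $N(\mu,\Sigma)$, or are independent and continuous, and $e_N=1$. Here the supremum can be restricted to two parameter values that do not depend on $N$.*

*(b) The covariates are $LN(0,\Sigma)$, where $\Sigma$ has common variance $\sigma^2$ and common correlation $\rho\in[0,1)$, and $e_N=\exp(-\rho\sigma\sqrt{2\log N})$.*

For normal covariates, both models in (a) have two clusters, and $\Sigma(b_1-b_2)$ has no zero entry. When the covariates have equal variances, this is the hypothesis of Theorem 3.3(a) of Liu, Stufken and Yang (2023). The inverse information for the slopes therefore tends to zero at both models, although the subdata cannot tell the models apart. The limit in that theorem describes the inverse information and does not bound the estimation error.

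In case (b), $\sigma_*=\sigma\sqrt{\rho+(1-\rho)/m}$ exceeds $\rho\sigma$, so IBOSS again misses the minimax rate. The lognormal simulations of Liu, Stufken and Yang use $G=5$, $p=10$, $\sigma=1$ and $\rho=1/2$, so that $m=3$. Writing rates as $\exp(-x\sqrt{2\log N})$ gives the following comparison.

| Quantity | $x$ |
|---|---|
| Standard error suggested by the complete-data information | $1$ |
| Minimax error, attained by Algorithm 1 | $\sqrt{2/3}\approx0.82$ |
| Worst-case error of any estimator on IBOSS subdata | at most $1/2$ |

The last two rows are uniform over $\Theta$, and their least favorable parameters depend on $N$.

## 5 Conclusions and Future Work

The accuracy with which CLR slopes can be recovered from subdata is governed by the finite family of scores $s_a$, $a\in H$. Unlike the Fisher information, these scores have a closed form and involve no unknown regression parameters. They show why jointly extreme points are needed, and when bounded subdata attains the full-data rate.

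Several questions remain. The factor $(\log k)^C$ does not affect polynomial exponents, but for rapidly growing $k$ it hides the logarithmic gain from selection under normal covariates. Algorithm 1 is designed to prove attainability. Its threshold $k_0$ is not explicit and grows quickly with $p$, and we have not studied it numerically. A practical version might use the scores directly within an exchange algorithm. Finally, our upper bound concerns the global maximizer of the likelihood, which the EM algorithm need not find.

## Appendix A: Exponential Sums and the Likelihood

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $G,p,B,K,T$ and the covariate distribution.

An *exponential sum* is a function $F(z)=\sum_lc_le^{\mathrm iv_l^Tz}$ with at most $2G$ terms, where $c_l\in\mathbb C$ and $v_l\in\mathbb R^p$. Write $F_I$ for the sum over $l\in I$. For $R\in[0,\infty)^p$, put

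$$
\|F\|_R=\max\{|F(z)|:\ |z_j|\le R_j\text{ for all }j\}.
$$

We use the Turán–Nazarov inequality (Nazarov, 1994). It provides an absolute constant $A$ such that, for a univariate sum $g$ with $n$ terms and real frequencies, an interval $I$, and a measurable $E\subset I$ of positive length,

$$
\sup_I|g|\le\big(A\operatorname{vol}I/\operatorname{vol}E\big)^{n-1}\sup_E|g|.
$$

It has three consequences. First, applying it on lines through the origin gives

$$
\|F\|_{MR}\le CM^{2G-1}\|F\|_R\qquad(M\ge1). \tag{4}
$$

Second, if $R>0$ and $E$ fills a fraction at least $\eta$ of the box $\prod_j[-R_j,R_j]$, then

$$
\|F\|_R\le C\eta^{1-2G}\sup_E|F|. \tag{5}
$$

Indeed, take polar coordinates about a maximizer of $|F|$, as in Brudnyi and Ganzburg (1973). Some ray meets the box in a segment of which $E$ fills a fraction at least $\eta/p$, and the univariate inequality applies on that segment.

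Third, let $\chi$ be smooth and compactly supported, and let $[\chi]$ be the sum of the $L^1$ norms of its derivatives of orders $0,\dots,2G+p$. Then

$$
\Big\|\sum_l\chi(v_l)c_le^{\mathrm iv_l^Tz}\Big\|_{\mathbf 1}\le C[\chi]\,\|F\|_{\mathbf 1}. \tag{6}
$$

To see this, write $\chi(v)=\int\tilde\chi(u)e^{\mathrm iv^Tu}du$, where $|\tilde\chi(u)|\le C[\chi]\,(1+|u|)^{-2G-p}$. The sum in (6) equals $\int\tilde\chi(u)F(z+u)\,du$. By (4), $|F(z+u)|\le C(1+|u|)^{2G-1}\|F\|_{\mathbf 1}$ for $|z|\le1$, which proves (6).

**Lemma A.1.** *Let $R>0$. If $|R(v_l-v_{l'})|\ge1$ for all $l\in I$ and $l'\notin I$, then $\|F_I\|_R\le C\|F\|_R$.*

*Proof.* Rescale so that $R=\mathbf 1$. Fix a smooth $\psi$ supported in $(-1,1)^p$ with $\psi(0)=1$, and put $\chi(v)=1-\prod_{l\in I}\{1-\psi(v-v_l)\}$. Then $\chi(v_l)$ is 1 for $l\in I$ and 0 otherwise, and $[\chi]\le C$. Apply (6). ∎

The monomials indexed by $H$ interpolate on any $2G$ points (Sauer, 2018, Corollary 11). The next lemma is a quantitative counterpart that is uniform as points collide.

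**Lemma A.2.** *Let $R>0$ and suppose that $|R(v_l-v_{l'})|\le2G$ for all $l,l'$. Then there is $a\in H$ such that*

$$
\|F\|_{R\omega}\ge c\,\omega^a\,\|F\|_R\qquad\text{for all }\omega\in(0,1]^p.
$$

*Proof.* The case $F=0$ is trivial. After rescaling and multiplying by $e^{-\mathrm iv_1^Tz}$, we may assume $R=\mathbf 1$, $|v_l|\le2G$ and $\|F\|_{\mathbf 1}=1$. Let $h_a=\sum_lc_lv_l^a$. Apply (6) to $z\mapsto F(\omega z)$, with $\chi(v)=v^a$ on $|v|\le2G$, and evaluate at $z=0$. This gives

$$
|h_a|\,\omega^a\le C_a\|F\|_\omega. \tag{7}
$$

It remains to show that $\max_{a\in H}|h_a|\ge c$.

Suppose instead that this maximum tends to zero along a sequence of such sums. In the index $a_j$, the moments satisfy the linear recurrence with characteristic polynomial $\prod_l(x-v_{lj})$, whose coefficients are bounded. Together with (7) at $\omega=\mathbf 1$, this gives $|h_a|\le C^{1+\sum_ja_j}$ for all $a$. Pass to a subsequence on which every $h_a$ has a limit $h_a^\infty$. The series $F(z)=\sum_ah_a(\mathrm iz)^a/a!$ then converge uniformly on $|z|\le1$, so some limit $h_a^\infty$ is nonzero.

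Let $a$ be the lexicographically first index with $h_a^\infty\ne0$. The matrix

$$
\big(h_{a-a'+a''}\big)_{0\le a',a''\le a}=\Big(\sum_lc_l\,v_l^{a-a'}v_l^{a''}\Big)_{0\le a',a''\le a}
$$

has rank at most $2G$, and so does its limit. In lexicographic order the limit is triangular, with every diagonal entry equal to $h_a^\infty$. Its rank is thus $\prod_j(a_j+1)$. Hence $a\in H$, a contradiction. ∎

For $\theta,\theta'\in\Theta$, let $V(z)$ be the total variation distance between $p_\theta(\cdot\mid z)$ and $p_{\theta'}(\cdot\mid z)$. From now on,

$$
F(z)=E_\theta\big(e^{\mathrm iy/B}\mid z\big)-E_{\theta'}\big(e^{\mathrm iy/B}\mid z\big). \tag{8}
$$

Then $|F|\le2V\le2$, and $F$ is an exponential sum. A cluster of $\theta$ contributes the frequency $b_g/B$ with coefficient $\pi_g\exp\{\mathrm i\alpha_g/B-\sigma_g^2/(2B^2)\}$. The real part of this coefficient is at least $B^{-1}e^{-1/2}\cos1$.

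The following lemma is the main step. Its proof resembles the path argument behind the Hopf–Lax formula.

**Lemma A.3.** *Suppose $d(\theta,\theta')>2GB\varepsilon$. For each $a\in H$, let $\omega_a\in[0,1]^p$ satisfy $s_a(\omega_a)>0$. Then there is a probability vector $(\lambda_a)_{a\in H}$ such that, with $\omega=\prod_a\omega_a^{\lambda_a}$,*

$$
\|F\|_{\omega/\varepsilon}^2\ge c\prod_{a\in H}s_a(\omega_a)^{\lambda_a}.
$$

*Proof.* By symmetry, we may assume that $v_1$ comes from $\theta$ and is farther than $2G\varepsilon$ from every frequency of $\theta'$. For $R>0$, join $l$ and $l'$ when $|R(v_l-v_{l'})|\le1$, and let $I(R)$ be the connected component of the index 1. At $R=\mathbf 1/\varepsilon$ this component contains only terms of $\theta$. Therefore

$$
\|F_{I(R)}\|_R\ge|F_{I(R)}(0)|\ge c.
$$

Assume first that all $\omega_a>0$. Starting from $R=\mathbf 1/\varepsilon$, we decrease $R$ in stages whose durations add up to one.

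At the start of a stage let $I=I(R)$, and let $a\in H$ be the index that Lemma A.2 gives for $F_I$ at scale $R$. Follow the path $R\,\omega_a^x$, $x\ge0$. End the stage when the total elapsed time reaches one, or when

$$
\min_{l\in I,\ l'\notin I}|R\,\omega_a^x(v_l-v_{l'})|
$$

falls to one, whichever comes first. If the stage has duration $x$ and ends at $R'$, then Lemma A.2 gives

$$
\|F_I\|_{R'}^2\ge c\,s_a(\omega_a)^x\,\|F_I\|_R^2 .
$$

At $R'$ the set $I$ still has the separation required by Lemma A.1. If time remains, then $I(R')$ strictly contains $I$, and that lemma gives $\|F_{I(R')}\|_{R'}\ge c\|F_I\|_{R'}$. We then start a new stage at $R'$. If no time remains, the same lemma gives $\|F\|_{R'}\ge c\|F_I\|_{R'}$.

There are at most $2G$ stages, because the component grows each time. Let $\lambda_a$ be the total duration of the stages that use $a$. The final scale is $\omega/\varepsilon$, and multiplying the inequalities proves the claim.

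In general, replace the zero entries of each $\omega_a$ by $\eta\in(0,1)$. This leaves $s_a(\omega_a)$ unchanged. Let $\eta\to0$ along a sequence on which the weights converge to some $\lambda$ and the resulting geometric means converge. The limit of these means is coordinatewise at most $\prod_a\omega_a^{\lambda_a}$. The claim follows because $\|F\|_R$ is continuous and nondecreasing in $R$. ∎

We next pass from a maximum over a box to the selected points. We use the fact that the real field with the exponential function and the normal distribution function is o-minimal (Wilkie, 1999). Consequently, for a family of subsets of $\mathbb R$ defined by one first-order formula in these functions with real parameters, there is a $q$ such that every member is a union of at most $q$ intervals or points (van den Dries, 1998, Chapter 3). We call such families definable.

**Lemma A.4.** *There are $c_1>0$ and $L_0$ such that, for all $L\ge L_0$, all $\theta,\theta'\in\Theta$ and every block $Q$, the inequality $V(z)\ge c_1\|F\|_{R(Q)}$ holds throughout at least half of the $L^p$ cells of $Q$.*

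*Proof.* Let $R=R(Q)$ and $E=\{z\in Q:V(z)<c_1\|F\|_R\}$. The block fills a fraction $4^{-p}$ of $\prod_j[-2R_j,2R_j]$, and $|F|\le2V$. By (5), we have $\operatorname{vol}E\le\frac14\operatorname{vol}Q$ if $c_1$ is small enough.

The set $\{y:p_\theta(y\mid z)>p_{\theta'}(y\mid z)\}$ is a union of a bounded number of intervals. Thus $V$ is a supremum, over a bounded number of endpoints, of a linear combination of normal distribution functions. In particular, $V$ is definable jointly in $(z,\theta,\theta')$.

Map $Q$ onto the unit cube coordinatewise, and let $E_0$ be the image of $E$. Let $E_j$ be the set of points obtained by moving a point of $E_{j-1}$ by at most $1/L$ along the $j$th axis. These sets form definable families. Hence every line parallel to an axis meets each of them in at most $q$ intervals, where $q$ depends only on $G$ and $p$. They lie in $[-1,2]^p$, so Fubini's theorem gives

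$$
\operatorname{vol}E_j\le\operatorname{vol}E_{j-1}+2q\,3^{p-1}/L .
$$

For large $L$ we obtain $\operatorname{vol}E_p\le1/2$. Every cell that meets $E_0$ is contained in $E_p$, which proves the lemma. ∎

The last lemma is a bracketing argument of the kind used by Wong and Shen (1995). We give the proof because the bound must not depend on the magnitude of the covariates.

**Lemma A.5.** *There is $C_1$ such that the following holds for all large $k$, any fixed set of at most $k$ covariate vectors, and any $\theta\in\Theta$. With $P_\theta$-probability at least $1-1/(2k)$, every $\theta'\in\Theta$ whose likelihood is at least that of $\theta$ satisfies $\sum_iV(z_i)^2<C_1\log k$.*

*Proof.* Let $Y_i$ be the set of points within distance $k$ of one of the true means $\alpha_g+z_i^Tb_g$. The probability that $y_i\notin Y_i$ for some $i$ is at most $2k\exp\{-k^2/(2B^2)\}$.

For each $i$, place grid points with spacing $k^{-4}$ on the intervals of radius $2k$ about the true means. Classify $(\alpha,b)\in\mathbb R^{p+1}$ by the signs of $\alpha+z_i^Tb-x$, over all $i$ and all corresponding grid points $x$. This is an arrangement of $O(k^6)$ hyperplanes, so there are $O(k^{6(p+1)})$ classes. For two members of one class and any $i$, either their means differ by at most $k^{-4}$, or both means are at distance at least $k$ from $Y_i$.

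Classify each cluster in this way, and also round its weight and standard deviation to precision $k^{-4}$. This partitions $\Theta$ into at most $k^C$ classes. Within a class, any two conditional densities at $z_i$ differ by at most $Ck^{-4}$ on $Y_i$.

Consider a class that contains some $\theta''$ whose distances $V_i$ from $\theta$ satisfy $\sum_iV_i^2\ge C_1\log k$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that all $y_i\in Y_i$ and some member of the class has likelihood at least that of $\theta$ is at most

$$
\prod_i\int_{Y_i}\sqrt{\{p_{\theta''}(y\mid z_i)+Ck^{-4}\}\,p_\theta(y\mid z_i)}\,dy
\le\prod_i\big(1-\tfrac12V_i^2+Ck^{-3/2}\big)\le Ck^{-C_1/2}.
$$

Here we used that the Hellinger affinity is at most $1-V_i^2/2$ and that $Y_i$ has length at most $2Gk$. For large $C_1$, a union bound over the classes completes the proof. ∎

## Appendix B: The proofs of main results

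*Proof of Theorem 3.1.* We combine moment matching with the parity construction familiar from discrete tomography (see Matoušek, Přívětivý and Škovroň, 2008).

Let $X_j\sim\mathrm{Bin}(a_j,1/2)$ be independent. Under $\theta_+$ the slope vector has the law of $\varepsilon X$ given that $\sum_jX_j$ is even. Under $\theta_-$ it has the law of $\varepsilon X$ given that the sum is odd. All intercepts are 0 and all variances are 1.

The two parity classes differ in size by at most one, so each has at most $G$ elements. The weights are at least $4^{-G}$, and the slopes are bounded by $2G$. Thus $\theta_\pm\in\Theta$. Their slope sets are disjoint subsets of $\varepsilon\mathbb Z^p$, so $d(\theta_+,\theta_-)\ge\varepsilon$.

Let $u=\varepsilon z$ satisfy $s_a(u)<1$, as every selected point does by (1). Then $S=\{j:a_j>0,\ |u_j|<1\}$ is nonempty. The parity of $\sum_{j\in S}X_j$ is uniform, so $(X_j)_{j\notin S}$ has the same law under both models. Let $q_+$ and $q_-$ be the densities of $\sum_{j\in S}u_jX_j+\mathcal N(0,1)$ given the two values of that parity. Conditionally on $(X_j)_{j\notin S}$, the two response densities are a common translate of $q_+$ and $q_-$, in some order.

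Let $\phi$ be the standard normal density, $n=\sum_{j\in S}a_j$ and $\Delta_x\phi(y)=\phi(y)-\phi(y-x)$. Then

$$
q_+-q_-=2^{1-n}\prod_{j\in S}\Delta_{u_j}^{a_j}\phi .
$$

It follows that

$$
|q_+(y)-q_-(y)|\le s_a(u)^{1/2}\max_{|x|\le2G}|\phi^{(n)}(y-x)|,\qquad q_\pm(y)\ge\min_{|x|\le2G}\phi(y-x).
$$

Both $\chi^2$ divergences between $q_+$ and $q_-$ are therefore at most $Cs_a(u)$, with $C$ depending only on $G$. By convexity, the same bound holds for the Kullback–Leibler divergence between the two response laws at $z$.

By the chain rule, the divergence between the laws of the entire record of the procedure is at most $C\,E\sum_{i\in\delta}s_a(\varepsilon z_i)\le Cc_0$. Choose $c_0$ with $Cc_0\le2/9$ and apply Pinsker's inequality. ∎

Before proving Theorem 3.2, we need one more lemma.

**Lemma B.1.** *Let $\tau=T(\mathbf 1)$. There is $\gamma\in(0,1]$ such that, for $k\le N$, $a\in H$, $\varepsilon>0$ and $M\ge1$,*

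$$
J_a(M^2\varepsilon)\ge\min\{M^\gamma J_a(\varepsilon)/2,\ \tau k\}.
$$

*Proof.* Choose $U\ge2$ such that $T(t)\le\tau/2$ for $|t|\ge U$, and put $\gamma=\log2/\log U$. Then $T(Ut)\le T(t)/2$ when $|t|=1$. Concavity of $x\mapsto\log T(e^xt)$ extends this to $|t|\ge1$. Iteration gives $T(Mt)\le2M^{-\gamma}T(t)$ for $|t|\ge1$.

In the expression maximized in (3), replace $(t,\varepsilon)$ by $(t/M,M^2\varepsilon)$. If $s_a(M\varepsilon t)<1$, the new score is at least $M^2$ times the old one, and $T$ has not decreased. Otherwise the new value is $\min\{k,NT(t/M)\}$. This is at least $\tau k$ if $|t|\le M$, and at least $\min\{k,M^\gamma NT(t)/2\}$ if $|t|>M$. Take the supremum over $t$. ∎

*Proof of Theorem 3.2.* Take $k_0$ large, so that in particular $\tau k>1$. Every $J_a(1)$ is at least $\tau k$. For $a\ne0$, $J_a(\varepsilon)\to0$ as $\varepsilon\to0$, because $T$ vanishes at infinity. Hence $0<\varepsilon_{N,k}\le1$.

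*Part (a).* Some $a\in H$ has $J_a(\varepsilon_{N,k}/2)<1$. It is nonzero, since $J_0\ge\tau k$. Put

$$
M=L^{(p+1)/\gamma},\qquad\varepsilon=\varepsilon_{N,k}/(2KM^2).
$$

Lemma B.1 gives $J_a(K\varepsilon)\le2L^{-p-1}$.

Let $S$ be the support of $a$. For $\omega\in\Omega$ with support $S$, let $N_\omega$ count the points with $\varepsilon|z_{ij}|\ge\omega_j$ for all $j$. Condition 2.1(2) gives $EN_\omega\le KN\,T(\omega/(K\varepsilon))$.

A point with $\varepsilon|z_{ij}|<2^{-L}$ for some $j\in S$ has score at most $k^{-2}$. For any other point, round $\min(1,\varepsilon|z_{ij}|)$ down to a power of 2 for each $j\in S$. This gives an $\omega$ such that the point is counted by $N_\omega$ and has score at most $4^{2G}s_a(\omega)$. Therefore, with the maximum taken over all subdata of size at most $k$,

$$
E\max_\delta\sum_{i\in\delta}s_a(\varepsilon z_i)
\le\frac1k+C\sum_\omega\min(k,EN_\omega)\,s_a(\omega)
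\le\frac1k+CL^pJ_a(K\varepsilon)\le\frac CL .
$$

For large $k$, Markov's inequality shows that with probability at least $3/4$, (1) holds for all such subdata simultaneously. Now apply (2).

*Part (b).* Put

$$
M=(2L^{p+2})^{1/\gamma},\qquad\varepsilon=2M^2\varepsilon_{N,k}.
$$

For large $k$, Lemma B.1 gives $J_a(\varepsilon)\ge L^{p+2}$ for all $a\in H$. Write $W(\omega)=\min\{k,NT(\omega/\varepsilon)\}$, and choose $\omega_a$ such that

$$
W(\omega_a)\,s_a(\omega_a)\ge L^{p+2}/2 .
$$

By monotonicity of $T$, we may assume that $\omega_a\in[0,1]^p$ and that it vanishes outside the support of $a$. Since $s_a(\omega_a)\ge1/k$, its nonzero entries are at least $k^{-1/2}$.

Consider any $\theta,\theta'$ with $d(\theta,\theta')>2GB\varepsilon$, and take $\lambda$ and $\omega$ from Lemma A.3. Condition 2.1(1) gives $W(\omega)\ge\prod_aW(\omega_a)^{\lambda_a}$. Consequently,

$$
W(\omega)\,\|F\|^2_{\omega/\varepsilon}\ge c_2L^{p+2}. \tag{9}
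$$

The nonzero entries of $\omega$ lie in $[k^{-1/2},1]$. Rounding them down to powers of 2 does not decrease $W$, and by (4) it changes the norm by a bounded factor. After reducing $c_2$, we may thus assume $\omega\in\Omega$. As $|F|\le2$, this $\omega$ belongs to the nonrandom set

$$
\Omega'=\{\omega\in\Omega:\ W(\omega)\ge c_2L^{p+2}/4\}.
$$

For each $\omega\in\Omega'$, let $Q_\omega$ be the block given by Condition 2.1(3) at $t=\omega/\varepsilon$. The count in each of its cells is binomial, with mean at least $W(\omega)/(KL^p)\ge cL^2$. By the Chernoff bound, every $Q_\omega$ has depth at least $W(\omega)/(2KL^p)$, except on an event of probability at most

$$
(L+2)^pL^pe^{-cL^2}\le1/(2k).
$$

Fix covariates outside this event, which does not depend on $\theta$ or $\theta'$.

For the $\omega$ in (9), let $n$ be the largest power of 2 not exceeding $\min\{r,\,W(\omega)/(2KL^p)\}$. For large $k$ we have $n\ge1$ and $n\ge cW(\omega)L^{-2p}$. The block $Q_\omega$ is a candidate for the pair $(\omega,n)$ in Step 2. The block $Q$ chosen there thus satisfies $R(Q)\ge\omega/(K\varepsilon)$. Lemma A.4, (4) and (9) now give

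$$
\sum_{i\in\delta^*}V(z_i)^2\ \ge\ c\,nL^p\|F\|^2_{R(Q)}\ \ge\ c\,L^{-p}\,W(\omega)\|F\|^2_{\omega/\varepsilon}\ \ge\ cL^2 .
$$

This holds simultaneously for all pairs with $d(\theta,\theta')>2GB\varepsilon$, and $cL^2>C_1\log k$ for large $k$.

Since $\delta^*$ depends only on the covariates, Lemma A.5 applies conditionally on them. With probability at least $1-1/k$ we conclude that

$$
d(\hat\theta^*,\theta)\le2GB\varepsilon\le(\log k)^C\varepsilon_{N,k}. \qquad ∎
$$

*Proof of Theorem 3.3.* We first simplify (3) for fixed $k$. Let $\mathbf 1_S$ be the indicator vector of $S$, and put

$$
x_N=\min_{S}\ \sup\{x\ge0:\ NT(x\mathbf 1_S)\ge1\},
$$

where $S$ ranges over sets of $m$ coordinates. Every $a\in H$ has its support in such a set. Hence $J_a(1/x)\ge1$ for all $a\in H$ whenever $0<x<x_N$.

Conversely, each $a=\mathbf 1_S$ belongs to $H$. If $J_a(\varepsilon)\ge1$, then some $t$ gives a value of at least $1/2$ in (3). This $t$ satisfies $2NT(t)\ge1$ and $\varepsilon t_j\ge(2k)^{-1/2}$ for $j\in S$. We conclude that

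$$
(2k)^{-1/2}/x_{2N}\le\varepsilon_{N,k}\le1/x_N. \tag{10}
$$

*Case (a).* Take $T(t)=\exp(-A\sum_jt_j^2)$ with $A$ large. Part 1 of Condition 2.1 follows from the inequality of arithmetic and geometric means. For part 3, use a block with $\max(1,t_j)\le R_j<2\max(1,t_j)$. Its volume is at least one, and $f\ge cT(t)$ on it. Part 2 follows from the Gaussian tail bound once $K$ is large. Finally $x_N\asymp\sqrt{\log N}$, and (10) applies.

*Case (b).* Take $T=e^{-I}$, where

$$
I(t)=\min\{\tfrac12w^T\Sigma^{-1}w:\ e^{w_j}\ge t_j\text{ for all }j\},
$$

and let $w^*$ be the minimizer. Part 1 follows from convexity of the quadratic form. The feasible set lies in the half-space $w^T\Sigma^{-1}w^*\ge2I(t)$, whose $N(0,\Sigma)$ probability is at most $e^{-I(t)}$. This gives part 2 for $K\ge e^{|\mu|}$.

For part 3, choose a block in the positive orthant on which $w=\log z-\mu$ satisfies

$$
|w_j-w_j^*|\le2\log2,\qquad(w_j-w_j^*)(\Sigma^{-1}w^*)_j\le0\qquad\text{for all }j.
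$$

Such a block exists because its sides have length $\log2$ on the logarithmic scale. On it, $\frac12w^T\Sigma^{-1}w\le I(t)+C$ and $\prod_jz_j\le2^p\operatorname{vol}Q$. Also $R_j\ge e^{\mu_j}t_j/4$. This proves part 3.

Let $\lambda_S$ minimize $\lambda^T\Sigma\lambda$ over probability vectors supported in $S$, with minimum $\sigma_S^2$. If $w_j\ge1$ for $j\in S$, then

$$
1\le(\lambda_S^Tw)^2\le\sigma_S^2\,w^T\Sigma^{-1}w .
$$

Equality holds at $w=\Sigma\lambda_S/\sigma_S^2$, which is feasible by the first-order conditions for $\lambda_S$. Thus $I(x\mathbf 1_S)=(\log x)^2/(2\sigma_S^2)$ for $x\ge1$. It follows that $x_N=\exp(\sigma_*\sqrt{2\log N})$, and (10) applies.

*Case (c).* Take $T(t)=\max(1,|t|)^{-\nu}$, for which part 1 is immediate. Since $f(z)\asymp(1+|z|)^{-\nu-p}$, part 2 holds. Part 3 holds for a block whose scales are all within a factor 2 of $\max(1,|t|)$.

In (3) it suffices to consider $t=x\mathbf 1$ with $x\ge1$. Hence

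$$
\min_{a\in H}J_a(\varepsilon)=\max_{x\ge1}\ \min(k,Nx^{-\nu})\min(1,\varepsilon x)^{4G-2}.
$$

This is at least one exactly when $\varepsilon\ge n^{-1/(4G-2)}(n/N)^{1/\nu}$ for some real $n\in[1,k]$. The best choice is $n=1$ or $n=k$.

*Case (d).* Take $T(t)=\prod_j\max(1,t_j)^{-\nu}$. Condition 2.1 follows by multiplying the univariate bounds from case (c). Here $x_N=N^{1/(m\nu)}$, and (10) gives the rate for fixed $k$. For $k=N$ the supremum in (3) factorizes. For $\varepsilon\le1$ it equals $N\prod_j\varepsilon^{\min(2a_j,\nu)}$, which gives $\varepsilon_{N,N}=N^{-1/\kappa}$. ∎

*Proof of Theorem 3.4.* The upper bound follows from Theorems 3.2 and 3.3.

For the lower bound, integration of the tail gives $E\min(1,\varepsilon|z_{1j}|)^q\le C\varepsilon^\nu$ for fixed $q>\nu$ and $\varepsilon\le1$. In case (c), take $a=(2G-1,0,\dots,0)$. The expected total score of all $N$ points is then at most $CN\varepsilon^\nu$. In case (d), take $a=\mathbf 1_S$ for a set $S$ of $m$ coordinates. By independence, the expected total score is at most $CN\varepsilon^{m\nu}$.

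With $\varepsilon$ a small multiple of $e_N$, these expectations are at most $c_0/4$. Markov's inequality and (2) complete the proof. ∎

*Proof of Theorem 4.1.* Let $D_j$ index the $k$ smallest and $k$ largest values of covariate $j$ in the full data. The IBOSS subdata is contained in $\bigcup_jD_j$, and $D_j$ depends only on covariate $j$. We apply the construction of Theorem 3.1 to two affine functions $\xi_1,\xi_2$ of $z$, with $a=(1,1)$. The score is at most $\min(1,\varepsilon^2\xi_l^2)$ for either choice of $l$. For points in $D_1$ we use $l=2$, and for points in $D_j$ with $j\ge2$ we use $l=1$.

*Case (a).* For independent covariates, let $\xi_1,\xi_2$ be the first two coordinates. For normal covariates, put $\zeta=\Sigma^{-1}(z-\mu)$ and take $\xi_1=\zeta_1$ and $\xi_2=\zeta_2+\dots+\zeta_p$. Note that $\operatorname{Cov}(\zeta,z)$ is the identity matrix. In both settings, the $\xi_l$ used for $D_j$ is therefore independent of covariate $j$.

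The expected total score is thus at most

$$
2pk\max_lE\min(1,\varepsilon^2\xi_l^2).
$$

This is below $c_0/4$ for a small $\varepsilon$ that does not depend on $N$. In the normal setting, the slope vectors in the original coordinates are $b=\varepsilon\Sigma^{-1}(X_1,X_2,\dots,X_2)^T$, with intercepts $-\mu^Tb$. For small $\varepsilon$ the two models belong to $\Theta$, and their slope sets are disjoint. In each model, $\Sigma(b_1-b_2)$ has entries $\pm\varepsilon$. Now apply (2).

*Case (b).* Let $\xi_1,\xi_2$ be the first two coordinates. For $l\ne j$, write $z_{il}=z_{ij}^\rho e^{\eta_{ijl}}$, where $\eta_{ijl}$ is normal and independent of covariate $j$. With probability tending to one, $\log z_{ij}\le\sigma\sqrt{2\log N}$ for all $i$ and $j$. On this event the total score is at most

$$
(\varepsilon/e_N)^2\sum_j\sum_{i\in D_j}e^{2\eta_{ijl}},
$$

with $l$ chosen for each $j$ as above. The double sum has expectation at most $Ck$. Take $\varepsilon=c\,k^{-1/2}e_N$ with $c$ small, and apply Markov's inequality and (2). ∎
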